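# On the Distribution of Maximum Likelihood Estimates in Quotient Parameter Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic principal component analysis (PPCA) and its relatives, such as factor analysis, mixtures and nonlinear latent variable models, are not identifiable. Their maximum likelihood estimate (MLE) is known to be consistent in a quotient of the parameter space. Its distribution there is harder to describe. The quotient has singular points, and near them even the order of magnitude of the error can be random.

We determine this distribution for every analytic model of continuous data with a compact parameter set and Cramér-type moment bounds. Embed the quotient in $L^2$ by $\theta\mapsto 2\sqrt{f(\cdot\,;\theta)}$, add white noise of size $n^{-1/2}$ to the true point, and project back onto the model. We prove that the laws of this projection and of the MLE differ by $O(n^{-1/2+\delta})$ in total variation, for every $\delta>0$, uniformly over all true parameters. Nothing is assumed about identifiability or the Fisher information, and the exponent $1/2$ is optimal.

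## 1 Introduction

The PPCA model of Tipping and Bishop (1999) writes an observation as $x=\mathbf Wz+\sigma e$, where $z\in\mathbb R^q$ and $e\in\mathbb R^p$ are independent standard normal vectors. One reason to prefer it to ordinary PCA is that it allows uncertainty to be quantified. However, $\mathbf W$ is determined only up to rotation. Following Wald (1949) and Redner (1981), Datta and Chakrabarty (2023) therefore studied consistency of the MLE in a quotient space. They left open the rate of convergence and the asymptotic distribution, and proposed quotients as a framework for other non-identifiable models, including nonlinear ones.

In this generality, a normalized limit law at a fixed parameter is an incomplete answer. Such limits change discontinuously at singular points, so they can be poor approximations nearby at every sample size. They also describe one scale at a time. In the smallest nonlinear PPCA model, the error in one coefficient has order $n^{-1/6}$ or $n^{-1/2}$, each with probability one half. The choice is made by terms that vanish in the usual limit of the log-likelihood (Appendix A.2).

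We give an approximation in total variation on the quotient itself. It needs no coordinates or normalization, so it covers all functionals and all scales at once.

*Our main contribution* is Theorem 5.3: uniformly in the true parameter, the MLE has the law of a least squares projection of white noise, up to an error $O(n^{-1/2+\delta})$. The law of the projection depends only on the Hellinger metric of the quotient. Along the way we show that this metric space is bi-Lipschitz to a subanalytic set, and that the MLE converges in it at the uniform rate $n^{-1/2}$.

*Outline.* Section 2 reviews earlier work, Section 3 sets up the problem, and Section 4 collects the geometric tools. The results are stated in Section 5 and proved in Section 6, using lemmas listed in Section 7 and proved in the appendix. Sections 8 and 9 discuss limitations and conclude.

## 2 Background and Previous Work

For regular models, Berry–Esseen bounds for the MLE go back to Michel and Pfanzagl (1971). For subsets of regular models, Chernoff (1954), Geyer (1994) and Drton (2009) replace the model by its tangent cone, which captures the scale $n^{-1/2}$. Under loss of identifiability, Liu and Shao (2003) and Watanabe (2009) obtain limits of likelihood ratios. Drton, McCormack and Windisch (2026) compute the marginal likelihood asymptotics of PPCA.

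Results on the estimate itself use more structure. Rotnitzky et al. (2000) treat Fisher information of corank one. Radchenko (2008) treats criteria with a given splitting into scales. Andrews and Cheng (2012) obtain uniform results when identification fails through the vanishing of a specified subvector. For mixtures, Ho and Nguyen (2019) find rates up to logarithms, and Le, Pham, Rinaldo and Ho (2026) find weak limits under strong identifiability. We know of no earlier total variation approximation for the MLE at general singularities.

Our white noise experiment is the one used in the theory of asymptotic equivalence (Le Cam, 1985; Nussbaum, 1996). Equivalence says that *some* randomized procedure in that experiment imitates the MLE. It does not identify the procedure.

Several ingredients of the proof are borrowed. Expressing the density of a maximizer by the area formula is the Kac–Rice method (Skovgaard, 1990; Azaïs and Wschebor, 2009). Perturbing by a paraboloid is familiar from the Alexandrov–Bakelman–Pucci estimate. Splitting a smooth component off each observation is standard for central limit theorems in total variation (Bally and Caramellino, 2016). Noetherianity has been used to extract finitely many determining functions, for example by Watanabe (2009) and Cârstea (2026). The new steps are inequality (7.1) and the stability estimate of Lemma 7.3.

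## 3 Problem Statement

**Notation.** Unless stated otherwise, constants $c,C>0$ depend only on the model and on exponents such as $\delta$. They never depend on $n$ or the true parameter $\theta_0$. We write $f_0=f(\cdot\,;\theta_0)$ and $\varepsilon=n^{-1/2}$.

**The model.** Let $\mathcal X\subset\mathbb R^p$ be open and convex. Let $\Theta\subset\mathbb R^d$ be compact and subanalytic, for instance defined by polynomial inequalities. The observations $X_1,\dots,X_n$ are i.i.d. with Lebesgue density $f_0$ on $\mathcal X$. We call the model *analytic* if the following hold.

**(A1)** $f$ is positive and $C^\infty$ near $\mathcal X\times\Theta$. Either $f(x;\cdot)$ is real analytic near $\Theta$ for every $x$, or $\theta\mapsto\int e^{i\omega\cdot x}f(x;\theta)dx$ extends analytically near $\Theta$ for every $\omega$.

**(A2)** With $\bar f=\sup_\theta f(\cdot\,;\theta)$ and $B_k=1+\max_{|a|\le k}\sup_\theta|\partial_\theta^a\log f(\cdot\,;\theta)|$, we have $\int B_k^r\bar f\,dx<\infty$ for all $k,r$.

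The following models are analytic when covariances are nonsingular and $\sigma>0$ on $\Theta$ (Appendix A.3):

- PPCA and factor analysis, with any number of superfluous factors.
- Finite mixtures of these with weights bounded below, and Gaussian mixtures with a common covariance and arbitrary weights.
- Nonlinear PPCA, $x=g(z;\theta)+\sigma e$ with $g$ analytic, if $z$ is bounded, or if $z$ is Gaussian and $g$ is quadratic in $z$.

**The quotient.** Write $\theta\sim\theta'$ if the two densities agree, and $[\theta]$ for the class of $\theta$. Put
$$s_\theta=2\sqrt{f(\cdot\,;\theta)},\qquad d_H(\theta,\theta')=\|s_\theta-s_{\theta'}\|_{L^2}.$$
Then $d_H$ is a metric on $\Theta/{\sim}$. Unlike Redner's quotient, which collapses only the true class, this space does not depend on $\theta_0$.

Let $\hat\theta_n$ be any measurable maximizer of the likelihood on $\Theta$. Let $\mathbb W$ be white noise on $L^2(\mathcal X)$. The *projection* of $s_{\theta_0}+n^{-1/2}\mathbb W$ onto the model is the least squares fit
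$$\tilde\theta_n\in\arg\max_{\theta\in\Theta}\Big\{\sqrt n\,\mathbb W(s_\theta)-\frac n2\,d_H^2(\theta,\theta_0)\Big\}.\tag{3.1}$$
The process has continuous paths (Section 6), so $[\tilde\theta_n]$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Our problem is to compare the laws of $[\hat\theta_n]$ and $[\tilde\theta_n]$.

## 4 A primer on analytic sets and stratified spaces

We use four published facts. "Definable" means globally subanalytic.

**(F1)** A compact subanalytic set is the image of a compact analytic manifold under an analytic map (Bierstone and Milman, 1988, Theorem 0.1). The manifold embeds analytically in a Euclidean space (Morrey, 1958).

**(F2)** The ring of analytic functions on a compact analytic manifold is Noetherian (Frisch, 1967).

**(F3)** On such a manifold, a submodule of $(C^\infty)^r$ generated by finitely many analytic elements is closed (Malgrange, 1966; Tougeron, 1972, Chapter VI).

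**(F4)** Definable surjections have definable sections. The members of a definable family can be partitioned, definably in the parameters, into finitely many $C^2$ manifolds on which a given definable map is $C^2$ (van den Dries and Miller, 1996). If the members have dimension at most $N$, their $N$-dimensional volume in any ball of radius $r$ is at most $Cr^N$, with one constant for the family (Yomdin and Comte, 2004).

By (F1), fix a compact analytic manifold $M\subset\mathbb R^m$ mapping onto $\Theta$. We regard functions of $\theta$ as functions on $M$. The next definitions describe a magnified piece of the quotient.

**Definition 4.1.** A *patch of size* $R\ge1$ consists of a compact set $Y\subset\{\xi\in\mathbb R^N:|\xi|\le R\}$, a finite partition of $Y$ into $C^2$ manifolds (strata), and a map $y:Y\to M$ that is $C^1$ on each stratum. Let $N_\xi$ be the normal space at $\xi$ to its stratum. We require the set
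$$\Lambda=\{(\xi,y(\xi),w):\xi\in Y,\ w\in N_\xi\},$$
which is a finite union of $N$-dimensional $C^1$ manifolds, to satisfy
$$\operatorname{vol}_N(\Lambda\cap\{|w|\le r\})\le C_0(R+r)^N\quad\text{for all }r>0.\tag{4.1}$$

For $\xi,\xi'\in Y$ write $\Delta=\xi'-\xi$ and $\Delta F=F(\xi')-F(\xi)$. Let $\Pi_\xi$ be the orthogonal projection onto $N_\xi$, and put
$$\gamma(\xi,\xi')=|\Pi_\xi\Delta|+|\Delta|^2.$$

**Definition 4.2.** Consider a function $F:Y\to\mathbb R$ together with a *gradient field* $b:Y\to\mathbb R^N$. The norm $\|F\|_Y$ is the least $L$ such that, for all $\xi,\xi'$,
$$|F|,|b|\le L,\qquad|\Delta b|\le L(|\Delta|+|\Delta y|),\qquad|\Delta F-\langle b(\xi),\Delta\rangle|\le L\gamma(\xi,\xi').$$

Such an $F$ is $3L$-Lipschitz. Its derivative along a stratum is the tangential part of $b$. Giving a product the gradient field from the Leibniz rule, we obtain
$$\|FF'\|_Y\le 11\,\|F\|_Y\|F'\|_Y.\tag{4.2}$$
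A bound on $\|F\|_Y$ always means that a gradient field with that bound exists.

**Definition 4.3.** A map $\zeta:Y\to\mathbb R^N$ is an *admissible tilt* if $|\zeta|\le2R$, $\frac12|\Delta|\le|\Delta\zeta|\le2|\Delta|$, and there is a matrix field $A$ with
$$\|A-I\|\le\tfrac14,\qquad\|\Delta A\|\le|\Delta y|,\qquad|\Delta\zeta-A(\xi)\Delta|\le\tfrac14\gamma(\xi,\xi').$$

## 5 Theoretical Results

All results assume (A1) and (A2). Let $d_1$ be the chain pseudometric considered by Datta and Chakrabarty (2023), formed with the relation $\sim$. It is the infimum of Euclidean lengths of finite chains in which jumps within a class cost nothing. They show that it can degenerate for general relations. This cannot happen in an analytic model.

**Theorem 5.1 (Geometry of the quotient).** There are an analytic map $v:\Theta\to\mathbb R^N$ and $\kappa>0$ such that
$$c\,|v(\theta)-v(\theta')|\le d_H(\theta,\theta')\le C\,|v(\theta)-v(\theta')|,\qquad c\,d_H\le d_1\le C\,d_H^{\kappa}.$$
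In particular, $d_H$ and $d_1$ both metrize the quotient topology.

**Theorem 5.2 (Rate of convergence).** For every $r\ge1$,
$$\sup_{\theta_0\in\Theta}\mathbb E_{\theta_0}\,d_H(\hat\theta_n,\theta_0)^r\le C_r\,n^{-r/2}.$$
The same holds for $\tilde\theta_n$.

Our main result is the following.

**Theorem 5.3 (Distribution of the MLE in the quotient space).** For every $\delta>0$ there is $C_\delta$ such that, for all $n$,
$$\sup_{\theta_0\in\Theta}\ \sup_{E}\ \Big|\mathbb P_{\theta_0}\big([\hat\theta_n]\in E\big)-\mathbb P_{\theta_0}\big([\tilde\theta_n]\in E\big)\Big|\le C_\delta\,n^{-1/2+\delta},$$
where $E$ ranges over all Borel subsets of $\Theta/{\sim}$.

The exponent $1/2$ cannot be increased (Appendix A.1). Both $E$ and $\theta_0$ may depend on $n$. Every limit theorem for $[\tilde\theta_n]$ therefore transfers to the MLE, for any functional, normalization and sequence of true parameters. The theorem also covers exact events, such as a fitted loading matrix losing rank or two fitted mixture components coinciding.

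The increments of $\mathbb W(s_\theta)$ have variance $d_H^2$. Hence *two analytic models with isometric quotients have the same MLE distribution*, up to $O(n^{-1/2+\delta})$, at all corresponding parameters.

For PPCA and factor analysis, the white noise can be replaced by one random matrix.

**Corollary 5.4 (Covariance estimation).** Let the model be $\mathcal N(0,\Sigma_\theta)$ with $\Sigma_\theta$ analytic and positive definite, and let $\Sigma_0=\Sigma_{\theta_0}$. Let $\mathbf Z$ be a symmetric matrix whose entries on and above the diagonal are independent centered normals, of variance $2$ on the diagonal and $1$ above it. Let $\tilde\Sigma_n$ minimize
$$\big\|\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}-n^{-1/2}\mathbf Z\big\|_F$$
over $\{\Sigma_\theta:\theta\in\Theta\}$. Then the laws of $\Sigma_{\hat\theta_n}$ and $\tilde\Sigma_n$ are within $C_\delta n^{-1/2+\delta}$ in total variation, uniformly in $\theta_0$.

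## 6 Proof of theoretical results

We use the map $v$, the function space $\mathcal E$ and the Hilbert space $(\mathcal H,\|\cdot\|)$ of Lemma 7.1. Put
$$\lambda_x=\log f(x;\cdot),\qquad\ell_x=\lambda_x-\lambda_x(\theta_0),\qquad K=-\mathbb E\ell_X,$$
$$G_n=n^{-1/2}\sum_{i=1}^n(\lambda_{X_i}-\mathbb E\lambda_X),\qquad S(\theta)=\mathbb W(s_\theta).$$
The functions $\lambda_x$ and $\sqrt{f(x;\cdot)}$ lie in $\mathcal E$. By (A2), $\int\|\sqrt{f(x;\cdot)}\|^2dx<\infty$, so $S$ is a Gaussian element of $\mathcal H$. By (A2) and the Marcinkiewicz–Zygmund inequality, every moment of $\|G_n\|$ is bounded uniformly in $n$ and $\theta_0$.

**Proof of Theorem 5.1.** Write $\Delta v=v(\theta')-v(\theta)$. Applying (7.2) to $\sqrt{f(x;\cdot)}$ and integrating gives $d_H\le C|\Delta v|$.

For the converse, use Lemma 7.1(iii) to choose $\bar v_j=\int\tau_jf\,dx$ so close to $v_j$ that (7.2) gives $|\Delta(\bar v-v)|\le\frac12|\Delta v|$. The $\tau_j$ are bounded, so $|\Delta v|\le2|\Delta\bar v|\le Cd_H$.

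The map $v$ is Lipschitz and constant on classes, so $|\Delta v|\le Cd_1$. By the Łojasiewicz inequality, $(\theta,\theta')$ lies within $C|\Delta v|^\kappa$ of a pair of equivalent parameters. Hence $d_1\le C|\Delta v|^\kappa$. Finally, $v$ induces a continuous bijection from the compact space $\Theta/{\sim}$ onto $v(\Theta)$, which is a homeomorphism. ∎

**Proof of Theorem 5.2.** The likelihood at $\hat\theta_n$ is at least that at $\theta_0$, and $K\ge d_H^2(\cdot,\theta_0)/4$. By (7.2) and Theorem 5.1,
$$\tfrac14d_H^2(\hat\theta_n,\theta_0)\le\varepsilon\big(G_n(\hat\theta_n)-G_n(\theta_0)\big)\le C\varepsilon\|G_n\|\,d_H(\hat\theta_n,\theta_0).$$
The same argument applies to (3.1). Thus
$$d_H(\hat\theta_n,\theta_0)\le C\varepsilon\|G_n\|,\qquad d_H(\tilde\theta_n,\theta_0)\le C\varepsilon\|S\|.\tag{6.1}$$
Taking moments proves the theorem. ∎

**Proof of Theorem 5.3.** Fix $\theta_0$ and $0<\delta<1/4$, let $n$ be large, and put $R=n^\delta$. We write $a\lesssim b$ if $a\le CR^{k_0}b$, where $k_0$ depends on the model but not on $\delta$. It suffices to prove a bound $\lesssim\varepsilon$. "With high probability" means with probability at least $1-C/n$. A random variable with uniformly bounded moments of all orders is at most $R$ with high probability.

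Let $Y$ be the patch of Lemma 7.2, which we identify with a neighbourhood of $[\theta_0]$. Write $g^\varepsilon=(g-g(\theta_0))/\varepsilon$. By (6.1), with high probability the two estimates lie in $Y$. There they maximize, respectively,
$$G_n^\varepsilon-nK\qquad\text{and}\qquad S^\varepsilon-\tfrac n2d_H^2(\cdot,\theta_0).\tag{6.2}$$

*Step 1: a common reference problem.* Put $Q=\frac12\int(\lambda_x^\varepsilon)^2f_0\,dx$. We have
$$K=\int(e^{\ell_x}-1-\ell_x)f_0\,dx,\qquad\tfrac12d_H^2(\cdot,\theta_0)=\int2(e^{\ell_x/2}-1)^2f_0\,dx.$$
In both integrals the factor multiplying $f_0$ has the form $\frac12\ell_x^2+\ell_x^3\psi(\ell_x)$, where $\psi$ is smooth and all its derivatives at $l$ are $O(1+e^l)$. So $\psi(\ell_x)\in\mathcal E$, and $\|\psi(\ell_x)\|\le CB_k^k\bar f/f_0$. Since $\ell_x=\varepsilon\lambda_x^\varepsilon$, Lemma 7.2, (4.2) and (A2) give
$$\|Q\|_Y\lesssim1,\qquad\|nK-Q\|_Y+\|\tfrac n2d_H^2(\cdot,\theta_0)-Q\|_Y\lesssim\varepsilon.\tag{6.3}$$

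Take $p_*,c_1,u_j,\tilde v_j$ from Lemma 7.4. By Lemma 7.2, $\zeta=\tilde v^\varepsilon$ is an admissible tilt. The same Taylor argument, applied to (7.3), gives
$$\|u_j^\varepsilon-c_1\zeta_j\|_Y\lesssim\varepsilon.\tag{6.4}$$

Let $T\sim\mathcal N(0,I_N)$ and $c_*=c_1\sqrt{p_*}$. For $\|g\|\le2R$, let $\mu(g)$ be the law of the maximizer on $Y$ of
$$-Q+g^\varepsilon+c_*\langle T,\zeta\rangle.\tag{6.5}$$
Extend $\mu$ to all of $\mathcal H$ by radial projection of $g$. We apply Lemma 7.3 after dividing by $c_*$ and enlarging the size of the patch to $CR^{k_0}$. It yields:

$(*)$ Let $\|g\|\le2R$. Suppose that $t\mapsto H_t$ is bounded by $\eta$ and $\eta$-Lipschitz in $\|\cdot\|_Y$ on $\{|t|\le R\}$. After $H_T$ is added to (6.5), any maximizer has a law whose distance from $\mu(g)$ is $\lesssim\eta+1/n$.

Here we replace $H_t$ outside the ball by its value at the radial projection of $t$, which matters only when $|T|>R$. Taking $H_t=(g'-g)^\varepsilon$ in Lemma 7.3 also gives
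$$d_{TV}(\mu(g),\mu(g'))\lesssim\|g-g'\|.\tag{6.6}$$

*Step 2: the MLE.* Represent $X_i$ by $(L_i,U_i,Z_i)$ as in Lemma 7.4, and put
$$V_i=\lambda_{X_i}-\mathbb E\lambda_X-Z_iu_{L_i},\qquad u_0=0,\qquad\bar V_n=n^{-1/2}\sum_iV_i.$$
For $j\ge1$ let $n_j=\#\{i:L_i=j\}$ and $T_j=n_j^{-1/2}\sum_{L_i=j}Z_i$. With high probability $|n_j-p_*n|\le R\sqrt n$ for all $j$, and we work on this event. Then
$$G_n=\bar V_n+\sum_j\sqrt{n_j/n}\;T_ju_j.$$

Let $\mathcal G$ be generated by all $(L_i,U_i)$ and the residuals $Z_i-T_j/\sqrt{n_j}$ for $L_i=j\ge1$. Given $\mathcal G$, the vector $T$ is standard normal. Define $\bar V_n(t)$ by replacing $Z_i$ with $Z_i+(t_j-T_j)/\sqrt{n_j}$ whenever $L_i=j\ge1$. This function of $t$ is $\mathcal G$-measurable, $\bar V_n(T)=\bar V_n$, and
$$\partial_{t_j}\bar V_n(T)=(nn_j)^{-1/2}\sum_{L_i=j}(\partial_z\lambda_{X_i}-u_j).$$

Given the labels, these summands are independent and bounded. They are centered, by Gaussian integration by parts. So this derivative has norm at most $R\varepsilon$ with high probability. The second derivatives of $\bar V_n(t)$ are bounded by $C\varepsilon$ everywhere. Hence the $\mathcal G$-measurable event
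$$\|\bar V_n(0)\|\le2R,\qquad\sup_{|t|\le R}\|\nabla\bar V_n(t)\|\le CR\varepsilon$$
has high probability.

The first objective in (6.2) equals (6.5) with $g=\bar V_n(0)$, plus $H_T$, where
$$H_t=(Q-nK)+(\bar V_n(t)-\bar V_n(0))^\varepsilon+\sum_jt_j\Big(\sqrt{n_j/n}\,u_j^\varepsilon-c_*\zeta_j\Big).$$
On the event above, (6.3) and (6.4) let us apply $(*)$ conditionally on $\mathcal G$, with $\eta\lesssim\varepsilon$. Also $\|\bar V_n-\bar V_n(0)\|\lesssim\varepsilon$ with high probability. By (6.6),
$$d_{TV}\big(\mathcal L([\hat\theta_n]),\ \mathbb E\mu(\bar V_n)\big)\lesssim\varepsilon.\tag{6.7}$$

*Step 3: the projection.* Let $\mathbb I$ be an isonormal Gaussian process on the $L^2$ space of one triple $(L,U,Z)$. Realize the white noise as $\mathbb W(\phi)=\mathbb I(\phi(X)/\sqrt{f_0(X)})$. Put
$$G=\mathbb I(\lambda_X-\mathbb E\lambda_X),\qquad G'=\mathbb I(V),\qquad T_j=p_*^{-1/2}\,\mathbb I(Z1_{L=j}).$$
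By the definition of $u_j$, $\mathbb E[VZ1_{L=j}]=0$. So $T$ is standard normal and independent of $G'$, and $G=G'+\sqrt{p_*}\sum_jT_ju_j$.

With $\psi_1(l)=(2e^{l/2}-2-l)/l^2$, we have
$$S^\varepsilon-G^\varepsilon=\varepsilon\,\mathbb I\big((\lambda_X^\varepsilon)^2\psi_1(\ell_X)\big)-\varepsilon\,\mathbb I(1)\,nK.\tag{6.8}$$
To bound the first term, let $\mathcal H'$ be the closure of $\mathcal E$ in a Sobolev space of such high order that $\mathcal H'\subset\mathcal H$ is Hilbert–Schmidt. An orthonormal basis $(e_i)$ of $\mathcal H'$ then satisfies $\sum\|e_i\|^2<\infty$. All derivatives of $\psi_1$ are $O(1+e^{l/2})$, so (A2) gives
$$\mathbb E\|\lambda_X\|_{\mathcal H'}^4\|\psi_1(\ell_X)\|_{\mathcal H'}^2\le C.$$
Expanding the three factors in this basis, the first term of (6.8) becomes $\varepsilon\sum a_{ijl}\,e_i^\varepsilon e_j^\varepsilon e_l$, where $a$ is a Gaussian array with $\mathbb E\|a\|_{\ell^2}^2\le C$. By (4.2) and Cauchy–Schwarz, the linear map $a\mapsto\sum a_{ijl}\,e_i^\varepsilon e_j^\varepsilon e_l$ has norm $\lesssim1$ from $\ell^2$ to $\|\cdot\|_Y$.

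Gaussian regression gives $a=a'+\sum_jT_ja^{(j)}$. The $a^{(j)}$ are deterministic, $\mathbb E\|a'\|^2+\sum\|a^{(j)}\|^2\le C$, and $(a',G',\mathbb I(1))$ is independent of $T$. Condition on this triple, whose entries have norm at most $R$ with high probability. By (6.3), (6.4) and (6.8), $(*)$ applies to the second objective in (6.2) with $g=G'$ and $\eta\lesssim\varepsilon$. Therefore
$$d_{TV}\big(\mathcal L([\tilde\theta_n]),\ \mathbb E\mu(G')\big)\lesssim\varepsilon.\tag{6.9}$$

*Step 4: conclusion.* The Gaussian element $G'$ has the covariance of $V$. Lemma 7.5 couples it to $\bar V_n$ with $\mathbb E\|\bar V_n-G'\|\lesssim\varepsilon$. Combining this with (6.6), (6.7) and (6.9) proves the theorem. ∎

**Proof of Corollary 5.4.** Put $D=\Sigma_0^{-1/2}(\Sigma_\theta-\Sigma_0)\Sigma_0^{-1/2}$. Its entries are integrals of $f$ against polynomials, so they lie in $\mathcal E$. In Step 3 take $\mathbf Z=\mathbb I(\Sigma_0^{-1/2}XX^T\Sigma_0^{-1/2}-I)$, which has the stated law. Then
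$$G=-\tfrac12\operatorname{tr}\big((I+D)^{-1}\mathbf Z\big),\qquad K=\tfrac12\big(\operatorname{tr}(I+D)^{-1}-p+\log\det(I+D)\big).$$
The estimate $\tilde\Sigma_n$ maximizes $\operatorname{tr}(D\mathbf Z)/(2\varepsilon)-\operatorname{tr}D^2/(4\varepsilon^2)$. It satisfies $\|D\|_F\le2\varepsilon\|\mathbf Z\|_F$, so it lies in $Y$ with high probability.

By Taylor's formula, this objective differs from $G^\varepsilon-nK$ by $\varepsilon$ times a cubic polynomial in $D/\varepsilon$. The coefficients lie in $\mathcal E$, are affine in $\mathbf Z$, and have norm at most $C(1+\|\mathbf Z\|_F)$. Regressing $\mathbf Z$ on $T$ and applying $(*)$ as in Step 3 gives (6.9) for $\tilde\Sigma_n$. Step 4 completes the proof. ∎

## 7 Auxiliary Lemmas

The proofs of these lemmas are in Appendix A.4. The first says that a log-likelihood departs from its linear approximation only through normal displacement and a quadratic term.

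**Lemma 7.1 (Division).** There are functions $v_1,\dots,v_N$ analytic near $\Theta$, a closed subspace $\mathcal E\subset C^\infty(M)$ and an integer $k$ with the following properties. Let $\mathcal H$ be the closure of $\mathcal E$ in the Sobolev space $H^k(M)\subset C^1(M)$.

(i) $\mathcal E$ contains the constants, the $v_j$ and every $f(x;\cdot)$. It is closed under composition with smooth functions of several variables.

(ii) There is a bounded linear map $g\mapsto b_g$ from $\mathcal H$ to $C^1(M;\mathbb R^N)$ such that, for all $y,y'\in M$,
$$|g(y')-g(y)-\langle b_g(y),\Delta v\rangle|\le C\|g\|\big(\operatorname{dist}(\Delta v,\operatorname{im}dv_y)+|\Delta v|^2\big),\tag{7.1}$$
where $\Delta v=v(y')-v(y)$. In particular,
$$|g(y')-g(y)|\le C\|g\|\,|\Delta v|.\tag{7.2}$$

(iii) The constant $1$ and each $v_j$ are limits in $\mathcal H$ of functions $\int\tau(x)f(x;\cdot)dx$ with $\tau\in C_c(\mathcal X)$.

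**Lemma 7.2 (Magnification).** For $1\le R\le1/\varepsilon$, the set
$$Y=\{(v(\theta)-v(\theta_0))/\varepsilon:\theta\in\Theta\}\cap\{|\xi|\le R\}$$
is a patch of size $R$, with $C_0$ depending only on the model. For $g\in\mathcal H$ we have $\|g^\varepsilon\|_Y\le CR\|g\|$ and $\|g\|_Y\le C\|g\|$, with gradient fields linear in $g$. There is $\beta>0$, depending only on the model, such that $\tilde v^\varepsilon$ is an admissible tilt whenever $\max_j\|\tilde v_j-v_j\|\le\beta$.

The next lemma is the core of the argument.

**Lemma 7.3 (Stability of a maximizer in total variation).** Let $Y$ be a patch of size $R$, let $\zeta$ be an admissible tilt, and let $\|F\|_Y\le R$. For $T\sim\mathcal N(0,I_N)$, the maximizer of $F+\langle T,\zeta\rangle$ is almost surely unique; call its law $\mu$. Suppose that $\|H_t\|_Y\le\eta$ and $\|H_t-H_{t'}\|_Y\le\eta|t-t'|$ for all $t,t'$. Then, for every Borel $E\subset Y$,
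$$\mathbb P\big(F+H_T+\langle T,\zeta\rangle\text{ has a unique maximizer, lying in }E\big)\ge\mu(E)-CR^{2N+1}\eta,$$
where $C$ depends only on $N$ and $C_0$. Consequently, the law of any maximizer is within $CR^{2N+1}\eta$ of $\mu$.

**Lemma 7.4 (Splitting).** There are $p_*,c_1>0$ such that, for every $\theta_0$, an observation can be written as $X=x(L,U,Z)$ with the following properties.

- $Z\sim\mathcal N(0,1)$ is independent of $(L,U)$.
- $L\in\{0,\dots,N\}$, and $\mathbb P(L=j)=p_*$ for $j\ge1$. If $L=0$, then $X$ does not depend on $Z$.
- The first two $z$-derivatives of $\lambda_{x(L,U,z)}$ have norm at most $C$.
- For $j\ge1$, the function $u_j=\mathbb E[Z\lambda_X\mid L=j]$ satisfies
$$u_j/c_1=\tilde v_j-\int(e^{\ell_x}-1-\ell_x)\,\nu_j(x)\,dx+\text{constant},\tag{7.3}$$
where $\|\tilde v_j-v_j\|\le\beta$ and $|\nu_j|\le Cf_0$.

**Lemma 7.5 (Coupling).** Let $V_i$ be i.i.d. centered elements of $\mathcal E$ whose Sobolev norms of all orders have moments of all orders. Let $G'$ be centered Gaussian with the same covariance. For every $\delta>0$ there is a coupling with
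$$\mathbb E\Big\|n^{-1/2}\sum_{i\le n}V_i-G'\Big\|\le Cn^{-1/2+\delta}.$$
The constant depends on the law of $V_1$ only through bounds on finitely many of these moments.

## 8 Limitations and Broader Impact

The model must be correctly specified and its parameter set compact. The constants come from Noetherianity and the open mapping theorem, so we do not control their dependence on the dimension. The data must be continuous: for discrete data the MLE has a discrete law, and total variation is too strong a distance. We have not verified (A1) for decoders of degree three or more with Gaussian latent variables. We also do not know whether the factor $n^\delta$ can be removed. The work is theoretical, and we foresee no adverse societal effects.

## 9 Conclusion

Quotient spaces were introduced into likelihood theory to give a meaning to consistency. With the Hellinger metric, the quotient also determines the sampling distribution of the MLE, at every parameter and almost to Berry–Esseen accuracy. Distributional questions about maximum likelihood in an analytic model thus reduce to questions about projecting Gaussian noise onto one fixed set.

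## References

- Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80.
- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.
- Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Cârstea, C. I. (2026). Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems. arXiv:2605.06354.
- Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25.
- Datta, A. and Chakrabarty, S. (2023). On the consistency of maximum likelihood estimation of probabilistic principal component analysis. *NeurIPS*.
- van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
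- Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* 37.
- Drton, M., McCormack, A. and Windisch, D. (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.
- Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4.
- Geyer, C. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* 22.
- Ho, N. and Nguyen, X. (2019). Singularity structures and impacts on parameter estimation in finite mixtures of distributions. *SIAM J. Math. Data Sci.* 1.
- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Le, D., Pham, T., Rinaldo, A. and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.
- Le Cam, L. (1985). Sur l'approximation de familles de mesures par des familles gaussiennes. *Ann. Inst. H. Poincaré Probab. Statist.* 21.
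- Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* 31.
- Malgrange, B. (1966). *Ideals of Differentiable Functions*. Oxford University Press.
- Michel, R. and Pfanzagl, J. (1971). The accuracy of the normal approximation for minimum contrast estimates. *Z. Wahrsch. Verw. Gebiete* 18.
- Morrey, C. B. (1958). The analytic embedding of abstract real-analytic manifolds. *Ann. of Math.* 68.
- Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.
- Radchenko, P. (2008). Mixed-rates asymptotics. *Ann. Statist.* 36.
- Redner, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Ann. Statist.* 9.
- Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6.
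- Skovgaard, I. (1990). On the density of minimum contrast estimators. *Ann. Statist.* 18.
- Tipping, M. and Bishop, C. (1999). Probabilistic principal component analysis. *J. R. Stat. Soc. B* 61.
- Tougeron, J.-C. (1972). *Idéaux de fonctions différentiables*. Springer.
- Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.
- Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.

## Appendix

### A.1 Counterexample: the exponent $1/2$ cannot be increased

Take PPCA with no factors: $\mathcal N(0,e^\theta I_p)$ with $|\theta|\le1$ and $\theta_0=0$. The distance $d_H$ depends only on $|\theta-\theta'|$. So $\tilde\theta_n$ is symmetric, and $\mathbb P(\tilde\theta_n<0)\le1/2$. On the other hand, the Edgeworth expansion gives
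$$\mathbb P(\hat\theta_n<0)=\mathbb P(\chi^2_{np}<np)=\frac12+\frac{1+o(1)}{3\sqrt{\pi np}}.$$

### A.2 Counterexample: the tangent cone does not determine the law

Let $x=az+b(z^2-1)+\sigma e\in\mathbb R$, with $|a|,|b|\le\frac12$ and $\sigma^2=1-a^2-2b^2$. The third cumulant is $\kappa_3=6a^2b+8b^3$. We claim the following for any true parameters $\theta_n$ with $\kappa_3(\theta_n)=o(n^{-3/8})$:

*The error $\sqrt n(\kappa_3(\hat\theta_n)-\kappa_3(\theta_n))$ tends to $\mathcal N(0,6)$. Asymptotically independently of it, $|\hat a|$ equals $0$ or $\frac12$, each with probability tending to $\frac12$.*

At $b=0$, this makes $\hat b$ of order $n^{-1/6}$ in the first case and $n^{-1/2}$ in the second, although the tangent cone is just a line. The claim also covers sequences that are not contiguous to any fixed parameter.

By Theorem 5.3, it suffices to study the projection. For imaginary $u$,
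$$\log\mathbb Ee^{ux}=\frac{u^2}2+\frac{a^2bu^3}{1-2bu}-\frac12\log(1-2bu)-bu-b^2u^2.$$
Let $\varphi$ be the standard normal density, $h_j=\mathrm{He}_j\sqrt\varphi$ the Hermite functions, and $Z_j=\mathbb W(h_j)$. Taylor's formula and evenness in $a$ give
$$s_\theta=2\sqrt\varphi+\tfrac16\kappa_3h_3+O(a^2b^2+b^4).$$
The remainder is $O(|b\kappa_3|)=O(|\kappa_3|^{4/3})$. This holds in $L^2$, and also after applying $\mathbb W$, with a random constant.

By Theorem 5.2, the remainder is $o_P(\varepsilon)$ at $\theta_n$ and at $\tilde\theta_n$. For bounded $r=(\kappa_3-\kappa_3(\theta_n))/\varepsilon$, the objective (3.1) is therefore $rZ_3/6-r^2/12+o_P(1)$, up to a constant. So the fitted $r$ equals $Z_3+o_P(1)$, and $Z_3\sim\mathcal N(0,6)$.

The vector field $\mathcal D=b\,\partial_b-(a^2+4b^2)\partial_{a^2}$ preserves $\kappa_3$, and
$$\mathcal D\log\mathbb Ee^{ux}=2a^2b^2u^4/(1-2bu)^2.$$
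In particular, the fourth cumulant is strictly monotone in $a^2$ along each nonzero level of $\kappa_3$, so $|a|$ is identifiable there. Moreover, $\mathcal Ds_\theta=a^2b^2(2h_4+O(b))$, with a smooth remainder.

Since $h_3\perp h_4$, applying $\mathcal D$ to (3.1) gives $\sqrt n\,a^2b^2(2Z_4+o_P(1))$, uniformly along the fitted level of $\kappa_3$. With probability tending to one, the maximum on that level is therefore at $a=0$ if $Z_4>0$, and at $|a|=\frac12$ if $Z_4<0$. As $Z_3$ and $Z_4$ are independent, the claim follows.

### A.3 Verification of the examples

For Gaussian models and the listed mixtures, $f(x;\cdot)$ is analytic and $\bar f\le Ce^{-c|x|^2}$. Also $B_k\le Ce^{C|x|}$, because the ratio of any component to the mixture is at most $Ce^{C|x|}$.

For nonlinear PPCA with bounded $z$, the density is analytic and $\bar f$ has Gaussian tails. For quadratic $g$ and Gaussian $z$, the characteristic function is an explicit Gaussian integral, analytic in $\theta$, and $\bar f\le Ce^{-c|x|}$.

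In both nonlinear cases, $\partial_\theta^af/f$ is bounded by the posterior mean of a polynomial in $|x|$ and $|z|$. Since $f\ge ce^{-C|x|^2}$, we have $\mathbb P(|z|>r\mid x)\le Ce^{C|x|^2-r^2/4}$. Hence $B_k$ grows polynomially, and (A2) holds.

### A.4 Proofs of auxiliary lemmas

**Proof of Lemma 7.1.** For $g\in C^\infty(M)$ define
$$jg(y,y')=\big(\nabla g(y),\ g(y')-g(y)\big)\in\mathbb R^{m+1}.$$
Let $\mathcal T$ be the family of analytic functions supplied by (A1), taking real and imaginary parts in the second case. By (F2), the module generated by $j\mathcal T$ over the analytic functions on $M\times M$ has finitely many generators $jv_1,\dots,jv_N$ with $v_i\in\mathcal T$.

Let $\mathfrak M$ be the $C^\infty(M\times M)$-module generated by the $jv_i$ and the elements $(0,\Delta v_i\Delta v_l)$. Put $\mathcal E=\{g:jg\in\mathfrak M\}$. By (F3), $\mathfrak M$ and $\mathcal E$ are closed.

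(i) Clearly $\mathcal E$ contains $\mathcal T$ and the constants. For $g_1,\dots,g_r\in\mathcal E$ and smooth $\Psi$, Taylor's formula gives
$$j\Psi(g)=\sum_i\partial_i\Psi(g(y))\,jg_i+\Big(0,\sum_{i,l}r_{il}\,\Delta g_i\Delta g_l\Big)$$
with smooth $r_{il}$. Each $\Delta g_i$ is a smooth combination of the $\Delta v_l$, so $\Psi(g)\in\mathcal E$.

It remains to show $f(x;\cdot)\in\mathcal E$ in the second case of (A1). If a distribution $\Phi$ on $M$ annihilates $\mathcal E$, then $x\mapsto\Phi(f(x;\cdot))$ is continuous and integrable, and has zero Fourier transform. It therefore vanishes, and the Hahn–Banach theorem gives the claim.

(ii) For $g\in\mathcal E$, there are smooth coefficients $a=(a_i,a_{il})$ with
$$\nabla g(y)=\sum_ia_i(y,y')\nabla v_i(y),\qquad\Delta g=\sum_ia_i\Delta v_i+\sum_{i,l}a_{il}\Delta v_i\Delta v_l.\tag{A.1}$$
Fix a Sobolev space on $M\times M$ that embeds in $C^1$, and take the solution of (A.1) of least norm in it. This solution is linear in $g$. By the open mapping theorem for the surjection of Fréchet spaces onto $\mathfrak M$, its norm is at most $C\|g\|_{H^k}$ for some large $k$. So it extends continuously to $g\in\mathcal H$.

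Put $b_g(y)=(a_i(y,y))_i$. By the first identity in (A.1), the vector $(a_i(y,y'))_i-b_g(y)$ is orthogonal to $\operatorname{im}dv_y$. The second identity then gives (7.1). Since $v$ is bounded, (7.2) follows.

(iii) Approximate a point evaluation by mollifiers. Approximate $1$, $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$ by their compactly supported cutoffs, using (A2) and dominated convergence. ∎

**Proof of Lemma 7.2.** Choose a definable section of $v:M\to v(M)$, and let $y(\xi)$ be its value at $v(\theta_0)+\varepsilon\xi$. As $(\theta_0,\varepsilon,R)$ varies, the sets $Y$ form a definable family. Stratify them by (F4), so that $y$ is $C^2$ on the strata. The sets $\Lambda$ again form a definable family, and (F4) gives (4.1).

Differentiating $v(y(\xi))=v(\theta_0)+\varepsilon\xi$ shows that the tangent space of a stratum lies in $\operatorname{im}dv_{y(\xi)}$. Dividing (7.1) by $\varepsilon$ gives
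$$|\Delta g^\varepsilon-\langle b_g(y(\xi)),\Delta\rangle|\le C\|g\|\big(|\Pi_\xi\Delta|+\varepsilon|\Delta|^2\big).$$
The field $b_g$ is bounded and Lipschitz with constant $C\|g\|$, and $|g^\varepsilon|\le CR\|g\|$ by (7.2). This bounds $\|g^\varepsilon\|_Y$. The bound on $\|g\|_Y$ follows from $g=g(\theta_0)+\varepsilon g^\varepsilon$.

Finally, $\tilde v^\varepsilon=\xi+(\tilde v-v)^\varepsilon$. Let $A-I$ have rows $b_{\tilde v_j-v_j}(y(\xi))$. For small $\beta$, the same estimates give Definition 4.3. ∎

**Proof of Lemma 7.3.** We may assume $0<\eta\le1/(100R)$. Let $b$ and $b_t$ be the gradient fields of $F$ and $H_t$. For $u=(\xi,y(\xi),w)\in\Lambda$, define
$$\Gamma(u)=A(\xi)^{-T}(w-b(\xi)),\qquad\operatorname{gap}_u(\xi')=-\Delta F-\langle\Gamma(u),\Delta\zeta\rangle.$$
Let $\varphi_N$ be the standard normal density on $\mathbb R^N$. For a map $\Gamma'$ that is locally Lipschitz on each piece of $\Lambda$, define the measure
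$$m_{\Gamma'}=\varphi_N(\Gamma')\,|\det D\Gamma'|\,\operatorname{vol}_N,\qquad m=m_\Gamma.$$

*Step 1: comparison of measures.* We have $\|D\Gamma\|\le C(R+|\Gamma|)$ and $|w|\le R+2|\Gamma|$. By (4.1), $\int_\Lambda e^{-|\Gamma|^2/4}\,d\operatorname{vol}_N\le CR^N$.

Suppose that $|\Gamma'-\Gamma|\le\eta'\le1$ and $\|D\Gamma'-D\Gamma\|\le C\eta'(R+|\Gamma|)$. Then the densities of $m$ and $m_{\Gamma'}$ differ by at most $C\eta'R^Ne^{-|\Gamma|^2/4}$. Hence
$$m(\Lambda)\le CR^{2N},\qquad\|m-m_{\Gamma'}\|_{TV}\le CR^{2N}\eta'.\tag{A.2}$$

*Step 2: the law of the maximizer.* The convex function $t\mapsto\max(F+\langle t,\zeta\rangle)$ is differentiable almost everywhere. Where it is differentiable, $\zeta$ at any maximizer equals its gradient. Since $\zeta$ is injective, the maximizer is then unique.

A maximizer $\xi$ is stationary along its stratum, so $b(\xi)+A(\xi)^Tt\in N_\xi$. Maximizers for $t$ therefore correspond bijectively to points with $\Gamma(u)=t$ in
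$$\Lambda_0=\{u:\operatorname{gap}_u\ge0\text{ on }Y\}.$$
The area formula gives
$$\mu(E)=m(\Lambda_0\cap\{\xi\in E\}),\qquad m(\Lambda_0)=1.\tag{A.3}$$

*Step 3: a quadratic margin.* Put $\alpha=6\eta$ and apply Step 2 to $F+4\alpha|\zeta|^2$, with gradient field $b+8\alpha A^T\zeta$. This replaces $\Gamma$ by $\Gamma-8\alpha\zeta$, and the gap by $\operatorname{gap}_u-4\alpha|\Delta\zeta|^2$. So the set
$$\Lambda_1=\{u:\operatorname{gap}_u\ge4\alpha|\Delta\zeta|^2\text{ on }Y\}\subset\Lambda_0$$
has mass one under $m_{\Gamma-8\alpha\zeta}$. By (A.2) and (A.3),
$$m(\Lambda_0\setminus\Lambda_1)\le CR^{2N+1}\eta.$$

*Step 4: a margin in the normal directions.* For fixed $\xi$ the gap is affine in $w$. Hence the fibre of $\Lambda_0$ over $\xi$ is a closed convex set $P_\xi\subset N_\xi$. Let $\Lambda_2$ consist of those $u$ for which the closed $\alpha$-ball about $w$ in $N_\xi$ lies in $P_\xi$. We claim that
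$$m(\Lambda_0\setminus\Lambda_2)\le C\alpha\,m(\Lambda).\tag{A.4}$$

Strata with $N_\xi=\{0\}$ contribute nothing. On any other stratum, use local coordinates and a $C^1$ orthonormal normal frame. In these coordinates $\Gamma$ is affine in $w$, with locally Lipschitz coefficients. So on almost every fibre, $m$ has density $|P(w)|\rho(w)$. Here $P$ is a polynomial of degree at most $N$, and $\rho$ is a Gaussian density with some centre $w_0$ and covariance between $\frac12I$ and $2I$. By equivalence of norms on polynomials,
$$|P(w)|\le C(1+|w-w_0|)^N\int|P|\rho.$$

Consider the points of $P_\xi$ that lie within $\alpha$ of its boundary and within $r$ of $w_0$. Their volume is at most $C\alpha r^{\dim N_\xi-1}$, because the surface area of a convex subset of a ball is at most that of the ball. Summing over the annuli $r-1\le|w-w_0|<r$, the boundary layer has mass at most $C\alpha\int|P|\rho$. Integration over the strata proves (A.4).

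Moving $w$ by $w'\in N_\xi$ changes the gap by $-\langle w',A^{-1}\Delta\zeta\rangle$. Also $|A^{-1}\Delta\zeta-\Delta|\le\gamma/3$. Therefore, on $\Lambda_2$,
$$\operatorname{gap}_u\ge\alpha\,|\Pi_\xi A^{-1}\Delta\zeta|\ge\tfrac\alpha3\big(2|\Pi_\xi\Delta|-|\Delta|^2\big).$$
On $\Lambda_1$ we have $\operatorname{gap}_u\ge\alpha|\Delta|^2$. Put $\Lambda_*=\Lambda_1\cap\Lambda_2$. Averaging the two inequalities, and combining Step 3 with (A.2) and (A.4), we get
$$\operatorname{gap}_u\ge2\eta\gamma\ \text{ on }\Lambda_*,\qquad m(\Lambda_0\setminus\Lambda_*)\le CR^{2N+1}\eta.\tag{A.5}$$

*Step 5: the perturbed problem.* By the contraction principle, the equation
$$t=\Gamma(u)-A(\xi)^{-T}b_t(\xi)$$
has a unique solution $t=\Gamma'(u)$. This map is locally Lipschitz, with $|\Gamma'-\Gamma|\le2\eta$ and $\|D\Gamma'-D\Gamma\|\le C\eta(R+|\Gamma|)$.

At this $t$, the perturbed objective at $\xi$ exceeds its value at $\xi'$ by
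$$\operatorname{gap}_u(\xi')-\big(\Delta H_t-\langle b_t(\xi),A^{-1}\Delta\zeta\rangle\big)\ \ge\ \operatorname{gap}_u(\xi')-\tfrac43\eta\gamma.$$
For $u\in\Lambda_*$ and $\xi'\ne\xi$, this is positive by (A.5). So the same point $\xi$ is the unique maximizer of the perturbed problem at $t=\Gamma'(u)$.

In particular, $t$ determines $\xi$ and then $w$, so $\Gamma'$ is injective on $\Lambda_*$. By the area formula, the probability in the lemma is at least $m_{\Gamma'}(\Lambda_*\cap\{\xi\in E\})$. Now apply (A.2), (A.3) and (A.5). ∎

**Proof of Lemma 7.4.** Put $v_0=1$. By Lemma 7.1(iii), choose $\tau_0,\dots,\tau_N\in C_c(\mathcal X)$ such that $\bar v_j=\int\tau_jf\,dx$ is within $\beta'$ of $v_j$, where $\beta'$ is small. Put
$$m_j=\bar v_j(\theta_0)/\bar v_0(\theta_0),\qquad\nu_j=(\tau_j-m_j\tau_0)f_0.$$
The $m_j$ are bounded independently of $\beta'$ and $\theta_0$. Moreover, $\int\nu_j\,dx=0$ and $\int e^{\ell_x}\nu_j\,dx=\bar v_j-m_j\bar v_0$.

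Let $\rho$ be the uniform density on a compact convex body in $\mathcal X$ that contains all the supports. Choose $c>0$ such that $\rho+c\nu_j\ge0$ for all $j$ and $\theta_0$. Let $\chi:\mathbb R\to[0,1]$ be smooth and equal to $1_{z>0}$ outside $[-r,r]$. For independent $U'\sim\rho$, $U''\sim\rho+c\nu_j$ and $Z\sim\mathcal N(0,1)$, set
$$X^{(j)}=(1-\chi(Z))U'+\chi(Z)U''.$$

One of the two weights is at least $1/2$. So $X^{(j)}$ has a uniformly bounded density supported in the body, where $f_0$ is uniformly bounded below. For small $p_*$, the law of $X$ is therefore a mixture giving weight $p_*$ to each $X^{(j)}$, plus a remainder. Let $L$ be the label, with $L=0$ for the remainder, and let $U$ collect all randomness other than $L$ and $Z$. The derivative bounds follow from smoothness of $f$ on a compact set.

Put $c_1=c/\sqrt{2\pi}$. If $\chi$ were the step function, $u_j$ would equal $c_1\int\lambda_x\nu_j\,dx$. Hence $\|u_j-c_1\int\lambda_x\nu_j\,dx\|\le Cr^2$. Define
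$$\tilde v_j=\bar v_j-m_j(\bar v_0-1)+\Big(u_j/c_1-\int\lambda_x\nu_j\,dx\Big).$$
Then (7.3) holds. Choosing first $\beta'$ and then $r$ small gives $\|\tilde v_j-v_j\|\le\beta$ for every $\theta_0$. ∎

**Proof of Lemma 7.5.** We use Theorem 1.1 of Zhai (2018). For i.i.d. centered vectors in $\mathbb R^D$ of norm at most $B$, it bounds the $W_2$ distance between the normalized sum and the Gaussian with the same covariance by $5\sqrt D\,B(1+\log n)/\sqrt n$.

Take $D=\lceil n^{\delta/2}\rceil$. Let $V_i^\circ$ be the projection of $V_i1_{\|V_i\|\le D}$ onto the first $D$ Laplace eigenfunctions of $M$, minus its mean. Weyl's law and the moment bounds give $\mathbb E\|V_i-V_i^\circ\|^2\le C_rD^{-r}$ for every $r$. In particular, this is at most $C/n^2$.

The normalized sums of the $V_i$ and the $V_i^\circ$ are thus within $C/n$ in $L^2$. So are their Gaussian counterparts, when built from one isonormal process. Zhai's bound for the $V_i^\circ$, with $B=2D$, is at most $Cn^{-1/2+3\delta/4}(1+\log n)$. The triangle inequality for $W_2$ finishes the proof. ∎
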